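# Acquiring Knowledge in Few Sessions of Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoffmann and Thakar stated that an independently monotonic concept class of Vapnik-Chervonenkis dimension $d$ can be learned with $d(1+\log(|X|/d))$ membership queries. We show that this is false, and replace it by a theorem that covers every finite concept class, any number of labels and any number of sessions with the expert. For a fixed number of labels, a class with star number $s$ is learned deterministically with $O(s+\log|C|)$ queries in only $O(\log\rho)$ sessions, where $\rho=\max\{2,|X|/(s+\log|C|)\}$. Already $r=\Omega(1+\log\log\rho)$ sessions suffice for $O(s+\rho^{O(1/r)}\log|C|)$ queries. In this range the trade-off is optimal up to the constants in the bound. As an application, partitions into $k$ disjoint boxes are learned with $k^{O(1)}(D+\log n)$ queries, for $n$ points in dimension $D$.

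## 1 Introduction

Acquiring a classification rule from an expert has two costs: the number of questions, and the number of sessions in which they are put. We study both for membership queries [1]. Hoffmann and Thakar [9] proposed to learn an *independently monotonic* class of Vapnik-Chervonenkis dimension $d$ by $d$ binary searches, using $d(1+\log(|X|/d))$ queries. Such searches can run side by side, so they also need few sessions. However, their hypothesis does not imply their bound. What it fails to control is the *star number* $s$ of Hanneke and Yang [7].

The general bounds in which $s$ occurs explicitly are products. For two labels, the results of Moshkov [12] and Hegedűs [8] give $O(s\log|C|/\log(s+1))$ queries. Sampling objects whose label is still open [4], combined with Hanneke's analysis of version spaces [5], gives $O(\log(2|X|/s))$ sessions of $O(s)$ queries each. With $r$ sessions this method costs $O(rs(|X|/s)^{1/r})$ queries in expectation; see [3] for the case of boxes.

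Additive bounds have been published for sequential learners. Zhou, Rong and Lin [13] obtain $\log|C|+f(s)$ for some function $f$. Black et al. treat decision stumps [2] and decision trees [3], the latter at a cost exponential in the number of labels.

We prove an additive bound for every class and every number of sessions. For $q$ labels there is a $K=q^{O(1)}$ such that $r$ sessions and

$$K\left(s\,\rho^{K2^{-r/K}}+\rho^{K/r}\log|C|\right)$$

queries suffice. Thus the exponent attached to $s$ decays exponentially in $r$, where the sampling bound has $1/r$. The constants are large, so for fixed $s$ and unlimited sessions the leading constant of [13] is better. We make no claim about computation time.

Section 2 contains the counterexample, the upper bound and the lower bounds. Section 3 applies the result to box partitions, and section 4 concludes.

## 2 Theoretical Foundations

Let $X$ be a finite set of objects and $Y$ a set of $q\ge2$ labels. A concept class is a set $C\subseteq Y^X$ with $|C|>1$. A **membership query** asks for the label that the unknown target in $C$ gives to one object. In a **session** the learner submits a set of queries and then receives all their answers. We write $Q_r(C)$ for the least worst-case number of queries with which a deterministic learner identifies the target in at most $r$ sessions. The symbol $\log$ denotes the binary logarithm.

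Section 2.1 introduces stars and relates them to [9]. Section 2.2 proves four Lemmas and derives Theorem 1 from them. Section 2.3 gives the lower bounds in Theorem 2.

### 2.1 Preliminaries

The **version space** is the set of concepts consistent with the answers received so far.

**Definition 1** A **literal** is a pair $(x,y)\in X\times Y$. A concept $c$ **satisfies** it iff $c(x)=y$. A set $V\subseteq C$ **implies** it iff all concepts of $V$ satisfy it. An object is **open** iff the version space implies none of its literals.

**Definition 2** A set $S$ of literals is a **star** in $V$ iff each $\ell\in S$ has a *witness* in $V$ that violates $\ell$ and satisfies all other literals of $S$. For a set $\Lambda$ of literals, $\sigma(V,\Lambda)$ is the largest size of a star in $V$ contained in $\Lambda$. Given nonnegative weights $w$ on the literals, $\sigma_w(V,\Lambda)$ is the largest weight of such a star. The **star number** $s$ is the largest size of a star in $C$.

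**Note:** Subsets of stars are stars. Hence $\sigma$ is monotone in both arguments and subadditive in $\Lambda$. Also, $\sigma(V,\Lambda)=0$ iff $V$ implies every literal of $\Lambda$.

The definition in [7] also demands a concept satisfying the whole star. The two numbers differ by at most one, because the witness of one literal satisfies the other $s-1$. If this witness is the target and only those $s-1$ objects are available, all of them must be queried.

**Example (the bound of [9] fails):** Regard binary concepts as subsets of $X$. In [9], $C$ is independently monotonic iff $\emptyset\in C$ and the minimal proper superconcepts $c_1,\dots,c_k$ of each concept are independent. Independence means that there are $x_i\in c_i$ such that, for every index set $J$, some concept contains $\bigcup_{i\in J}c_i$ and no $x_i$ with $i\notin J$.

Let $X=\{1,\dots,n\}$ with $n\ge5$, and let $C$ consist of the complements of all intervals, the empty interval included. Then $\emptyset\in C$.

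- For $a<b$, the minimal superconcepts of $c=X\setminus[a,b]$ are $c_1=c\cup\{a\}$ and $c_2=c\cup\{b\}$. They are independent, as $x_1=a$, $x_2=b$ and the concepts $c,c_1,c_2,X$ show.
- For $a=b$, the only minimal superconcept is $X$, and we take $x_1=a$.
- The concept $X$ has no proper superconcept.

So $C$ is independently monotonic, and $d=2$. Theorem 1 of [9] promises $2\log n<n$ queries. But distinguishing $X$ from all the concepts $X\setminus\{i\}$ takes $n$ queries.

**Example (chains):** The proof in [9] aims at $d$ chains of objects whose labels determine the target, where along a chain a positive object forces all earlier ones to be positive. Of two literals on one chain with the same label, one entails the other, so no star contains both. On the union of such chains we therefore have $s\le2d$.

### 2.2 The upper-bound

The first Lemma rests on Hanneke's observation [5] that the star number bounds the Vapnik-Chervonenkis dimension of the regions on which version spaces agree.

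We also use the approximation theorem of [10]. There is an absolute constant $K_1$ with the following property. Given a set family of dimension at most $\sigma$, where $\sigma\ge1$, a probability distribution and $0<\delta<1$, some multiset of at most $K_1\sigma/\delta^2$ elements estimates the probability of every set in the family to within $\delta/2$.

**Lemma 1** *Let $\sigma(V,\Lambda)\le\sigma$, let $\nu$ be a measure of mass at most 1 on $\Lambda$, and let $0<\delta<1$. There is a session of at most $K_1\sigma/\delta^2$ queries such that, for every resulting version space $U\subseteq V$ and every $c\in U$, the literals of $\Lambda$ satisfied by $c$ but not implied by $U$ have mass at most $\delta$.*

**Proof:** If $\sigma<1$ or $\nu=0$, no query is needed. Otherwise we may normalize $\nu$. For $U\subseteq V$ let $\Lambda(U)$ be the set of literals of $\Lambda$ implied by $U$.

Suppose these sets shatter $S$. Then for each $\ell\in S$ some $U$ implies $S\setminus\{\ell\}$ but not $\ell$, and this $U$ contains a witness for $\ell$. Hence $S$ is a star and $|S|\le\sigma$.

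Query the objects of an approximating multiset for this family. For the resulting $U$ and any $c\in U$, the sets $\Lambda(U)\subseteq\Lambda(\{c\})$ agree on the multiset. Their masses therefore differ by at most $\delta$. $\square$

The second Lemma joins stars from different version spaces. Hanneke and Shaeiri [6] use such a joining step to bound the size of a class.

**Lemma 2** *Let $k=1/(2\eta)$ be a positive integer. Let $U$ be a random subset of $V$ that implies each single literal of $\Lambda$ with probability at least $1-\eta$. Then $\mathbf E\,\sigma_w(U,\Lambda)\le4\eta\,\sigma_w(V,\Lambda)$.*

**Proof:** Take independent copies $U_1,\dots,U_k$, with heaviest stars $S_1,\dots,S_k\subseteq\Lambda$. Keep a literal of $S_i$ iff every $U_j$ with $j\ne i$ implies it. Given $U_i$, this happens with probability at least $1/2$.

The kept sets are disjoint, since $U_j$ implies no literal of $S_j$. Their union is a star in $V$, with the original witnesses. Its expected weight is at least $\frac k2\,\mathbf E\,\sigma_w(U,\Lambda)$. $\square$

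The third Lemma adapts exponential weighting [11] to whole sessions. For a distribution $\nu$ on $X$, put $\nu(c,c')=\nu\{x:c(x)\ne c'(x)\}$.

**Lemma 3** *Let $z$ be positive weights on $V$ with sum $Z$, and let $b\ge1$ be an integer. There is a session of at most $b$ queries such that every resulting version space $U$ contains a concept $\pi$ with*

$$\sum_{c\in U}z(c)\,e^{b\nu(c,\pi)/2}\le Z.$$

**Proof:** Two concepts agree on $b$ independent samples from $\nu$ with probability at most $e^{-b\nu(c,c')}$. So for some sample, the sum of $z(c)z(c')e^{b\nu(c,c')}$ over all ordered pairs agreeing on it is at most $Z^2$. Query this sample.

Averaging over $\pi\in U$ with weights $z(\pi)/z(U)$ yields a $\pi$ with $\sum_{c\in U}z(c)e^{b\nu(c,\pi)}\le Z^2/z(U)$. By the Cauchy-Schwarz inequality, the sum in the Lemma is at most $\sqrt{z(U)\cdot Z^2/z(U)}=Z$. $\square$

The next Lemma combines the three. Lemma 3 supplies predicted labels, Lemma 1 confirms them, and Lemma 2 shows that frequently predicted literals can then form only small stars. Such literals move to a higher *level*, where confirmation is cheaper and is done more often. All levels run at once, because the predicted label of an object may change.

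**Lemma 4** *Let $C$ have star number at most $s$. Let $q,\lambda,m,T$ be powers of two with*

$$16\log q\le\lambda\le m,\qquad T\ge q^{32}\,(1+\log(m/\lambda)).$$

*Then*

$$Q_{2T+1}(C)\le K_1 2^{6\lambda}s+256\,q\,4^m\ln|C|+T+|X|\,2^{-mT/(512q)}.$$

**Proof:** We describe a game and show that the learner wins it.

*Parameters.* Put $\lambda_a=2^a\lambda$. Let $A\ge0$ be least with $\lambda_A\ge\max\{m,\log T\}$, and let $\bar A$ be the least power of two with $\bar A\ge A+1$. For $0\le a\le A$ define

$$m_a=\min\{m,\lambda_a\},\qquad s_a=2^{-6(\lambda_a-\lambda)}s,$$

$$W_a=64q\min\{2^a,\bar A\},\qquad j_a=128q\lambda_a/m_a.$$

Set $s_{A+1}=0$. We shall use

$$2^{m_a/2}\ge128q,\qquad \sum_{a=0}^A\frac1{W_a}\le\frac1{16q},\qquad W_aj_a\le\min\{2^{\lambda_a},T\}.\tag{1}$$

The first two inequalities are immediate. For the third, note that $W_aj_a\le2^{13}q^24^a\le2^{\lambda_a}$. If $\log T\le m$, then $A=\log(m/\lambda)$ and $W_aj_a\le2^{14}q^2(A+1)\le T$. Otherwise $\lambda_A<2\log T$, and $W_aj_a\le128q^2\log^2T\le T$.

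There are $T$ *steps*. For each level $a\le A$, divide them into $W_a$ equal intervals, the *windows* of that level. For $a<A$, divide each window into $j_a$ equal intervals, the *blocks*. The blocks of level $A$ are the single steps.

All these numbers are powers of two. So for $a<A$, a window of level $a$ is a union of windows of level $a+1$. By (1) and the choice of $A$, level $a$ has at most $2^{\lambda_a}$ blocks, and each of its windows has at least $j_a$ steps.

*The game.* Put $b=\lceil256q\,4^m\ln|C|/T\rceil$. In step $t$ the learner does the following.

1. It holds a session of at most $b$ queries.
2. It names a concept $\pi_t$ of the version space. The literals $(x,\pi_t(x))$ are called *predicted* in this step.
3. It holds a second session, with at most $K_12^{4\lambda_a}s_a$ queries for each level $a$ that has a block ending at $t$.

An adversary gives answers consistent with some concept of $C$. The learner wins if at most $|X|2^{-mT/(512q)}$ objects are open at the end. One more session then settles these objects.

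The first sessions use at most $Tb$ queries in total. The second sessions use at most $\sum_aK_12^{5\lambda_a}s_a\le K_12^{6\lambda}s$. So a winning strategy proves the Lemma.

The game is finite and has perfect information. It therefore suffices to **fix a deterministic adversary and find one play that the learner wins**. For every play, fix a concept $c^*$ in its final version space.

*Bookkeeping.* Along a play, every literal has a level, initially 0. Every object $x$ has a set $E(x)$ of *excused* steps, initially empty, and a weight

$$\omega(x)=\mu^{|E(x)|},\qquad\text{where }\mu=2^{m/(32q)}.$$

Let $I$ be a window of level $a$, and let $\omega_I$ denote the weights at its start. A *candidate* of $I$ is a literal of level $a$ that is predicted in at least $|I|/(2q)$ steps of $I$. Let $V$ be the version space at the end of $I$. We *accept* $I$ if there is a set $D\subseteq X$ with

$$\mu^{|I|}\omega_I(D)\le\omega_I(X),\qquad \sigma(V,\Gamma_D)\le s_{a+1}/W_a,\tag{2}$$

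where $\Gamma_D$ is the set of candidates whose object lies outside $D$. In that case we choose $D$ by a fixed rule, promote $\Gamma_D$ to level $a+1$, and add $I$ to $E(x)$ for all $x\in D$. Otherwise $I$ is *rejected*. Windows that end together are treated in decreasing order of level.

The set of literals of level $a$ is constant during a window of that level. Its stars in the current version space have size at most $s_a$. For $a=0$ this is the assumption. For $a>0$ it follows from (2) by monotonicity and subadditivity. In particular, literals of level $A+1$ are implied.

The *deadline* of a literal of level $a\le A$ predicted in step $t$ is the end of the block of level $a$ containing $t$.

*A random play.* Write $v_t$ for the history before step $t$, and $u_t$ for the history just after $\pi_t$ is named. A *critic* assigns an object $g(h)$ to every history $h$ of these two kinds. In step $t$ the play is charged as follows.

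- It is charged $4^m$ if $c^*$ and $\pi_t$ differ at $g(v_t)$.
- It is charged $2^{m_a}$ if the predicted literal at $g(u_t)$ has level $a\le A$, is satisfied by $c^*$, and is not implied at its deadline.

We claim that against any randomized critic, some play has expected total charge at most $T/(64q)$. Let $\nu_h$ be the distribution of $g(h)$.

Choose the first session of step $t$ and the concept $\pi_t$ by Lemma 3, applied to $\nu_{v_t}$ and the weights

$$z(c)=\exp\Big(\frac b2\sum_{i<t}\nu_{v_i}(c,\pi_i)\Big).$$

The total weight of the version space never exceeds $|C|$. Hence $\sum_t\nu_{v_t}(c^*,\pi_t)\le2\ln|C|/b$, and the expected charges of the first kind total at most $T/(128q)$.

At the end of a block of level $a$, regard each $\nu_{u_t}$ of the block as a distribution on the literals predicted in step $t$. Average these distributions and restrict the result to level $a$. Choose the queries for this level by Lemma 1 with $\delta=2^{-2\lambda_a}$. The expected charges of the second kind then total at most

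$$T\sum_a2^{m_a-2\lambda_a}\le2T\,2^{-\lambda}\le T/(128q).$$

This proves the claim.

By the minimax theorem for finite games, there is a distribution on plays whose expected charge is at most $T/(64q)$ against *every* critic. All probabilities below refer to this distribution.

Let $\alpha(v_t)$ be the largest conditional expectation of the first charge given $v_t$, over all choices of the object. Define $\beta(u_t)$ likewise for the second charge. One critic attains all these maxima, so

$$\mathbf E\sum_t\big(\alpha(v_t)+\beta(u_t)\big)\le T/(64q).$$

Call step $t$ *regular* if $\alpha(v_t)\le1$ and $\beta(u_t)\le1$. Call a window $I$ *dirty* if more than $|I|/(8q)$ of its steps are irregular, and *clean* otherwise. The expected number of irregular steps is at most $T/(64q)$. Distinct maximal dirty intervals are disjoint, so

$$\text{the dirty windows cover at most }T/8\text{ steps in expectation.}\tag{3}$$

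*Clean windows are rarely rejected.* A literal of level $a\le A$ predicted in step $t$ is *reliable* in that step if, given $u_t$, it is implied at its deadline with probability at least $1-2^{1-m_a}$. An object $x$ is *unlucky* in step $t$ if one of the following holds:

- (i) $\alpha(v_t)\le1$ and $\Pr[c^*(x)\ne\pi_t(x)\mid u_t]>2^{-m}$;
- (ii) its predicted literal has level $A$ and is reliable, but is not implied at the end of the step.

Given $v_t$, event (i) has probability at most $2^{-m}$ by Markov's inequality. Event (ii) has probability at most $2^{1-m}$, because $m_A=m$. Both events are determined by the history at the end of step $t$. In a regular step in which (i) fails, the predicted literal of $x$ is reliable if its level is at most $A$.

Fix a window $I$ of level $a$ and condition on the history at its start. Let $D$ be the set of objects that are unlucky in at least $k=\lceil|I|/(8q)\rceil$ steps of $I$. By (1), every $x$ satisfies

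$$\Pr[x\in D]\le\binom{|I|}{k}(3\cdot2^{-m})^k\le(24eq\,2^{-m})^k\le2^{-mk/2}\le\mu^{-2|I|}.$$

Moreover $m|I|\ge m_aj_a=128q\lambda_a$. By Markov's inequality, the first condition of (2) therefore fails with probability at most

$$\mu^{-|I|}\le2^{-4\lambda_a}\le1/W_a.$$

Put $\theta=1/(4q)$. If $I$ is clean, every literal of $\Gamma_D$ is predicted in at least $\theta|I|$ steps that are regular and in which its object is not unlucky. It is reliable in these steps. For $a=A$ it is then implied, since (ii) fails, and so the second condition of (2) holds.

Now let $a<A$, and write $j=j_a$ and $R=2^{m_a/2}$. Let $\Lambda$ be the set of literals of level $a$ during $I$. Let $\Lambda_t\subseteq\Lambda$ consist of those that are predicted and reliable in step $t$. For the $i$-th block of $I$, let $f_i(\ell)$ be the fraction of its steps $t$ with $\ell\in\Lambda_t$, and let $V_i$ be the version space at its end. With $V_0$ the version space at the start of $I$, define

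$$w_0=1,\qquad w_i=w_{i-1}(1+Rf_i),\qquad\Phi_i=\sigma_{w_i}(V_i,\Lambda).$$

Then $\Phi_0\le s_a$, and

$$\Phi_i\le\Phi_{i-1}+R\cdot\operatorname{avg}_t\ \sigma_{w_{i-1}}(V_i,\Lambda_t),$$

where $t$ runs through block $i$.

Given $u_t$, the weights $w_{i-1}$ and the sets $V_{i-1}$ and $\Lambda_t$ are fixed. The random set $V_i\subseteq V_{i-1}$ implies each literal of $\Lambda_t$ with probability at least $1-2^{1-m_a}$. Lemma 2 and (1) give

$$\mathbf E\,\Phi_i\le(1+R\,2^{3-m_a})\,\mathbf E\,\Phi_{i-1}\le e^\theta\,\mathbf E\,\Phi_{i-1}.$$

By concavity, $1+Rf\ge(1+R)^f$ for $0\le f\le1$. So if $I$ is clean, every literal of $\Gamma_D$ has $w_j\ge R^{\theta j}$. Consequently

$$\mathbf E\big[\mathbf 1_{I\text{ clean}}\ \sigma(V_j,\Gamma_D)\big]\le s_a(e/R)^{\theta j}\le s_a2^{-\theta jm_a/4}=s_a2^{-8\lambda_a}.$$

The right side equals $s_{a+1}2^{-2\lambda_a}\le s_{a+1}/W_a^2$. Thus the probability that $I$ is clean and the second condition of (2) fails is at most $1/W_a$.

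We have shown that a window of any level $a$ is clean and rejected with probability at most $2/W_a$. Together with (3), the expected number of steps covered by rejected windows is at most

$$T/8+2T\sum_a1/W_a<T/4.$$

Fix a play in which they cover at most $T/4$ steps.

*This play is won.* Let $x$ be open at the end, so that none of its literals reaches level $A+1$. For each step $t$, consider the literal $\ell=(x,\pi_t(x))$ and the window $I\ni t$ of its current level. One of four cases occurs.

1. $I$ is rejected. This accounts for at most $T/4$ steps.
2. $\ell$ is not a candidate of $I$. The windows through which one literal passes are disjoint. So this accounts for at most $T/(2q)$ steps per literal, and $T/2$ in all.
3. $\ell$ is promoted at the end of $I$. This happens at most once per literal and level, and accounts for at most $q\sum_aT/W_a\le T/16$ steps.
4. $I$ is added to $E(x)$.

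Hence $|E(x)|\ge T/8$, and the final weight of $x$ is at least $2^{mT/(256q)}$.

On the other hand, adding $I$ to $E(x)$ changes the weight of $x$ to $\mu^{|I|}\omega_I(x)$. By (2), each window therefore at most doubles the total weight. The number of windows is

$$\sum_aW_a\le\sum_a\frac T{j_a}\le\frac{mT}{128q}\sum_a\frac1{\lambda_a}\le\frac{mT}{1024q}.$$

So the final total weight is at most $|X|2^{mT/(1024q)}$, and at most $|X|2^{-mT/(512q)}$ objects are open. $\square$

We can now state the main result.

**Theorem 1** *There is an absolute constant $\kappa$ with the following property. Let $C$ be a concept class over $X$ with $q$ labels and star number at most $s$. Put $K=q^\kappa$ and $\rho=\max\{2,|X|/(s+\log|C|)\}$. Then for every $r\ge1$,*

$$Q_r(C)\le K\left(s\,\rho^{K2^{-r/K}}+\rho^{K/r}\log|C|\right).$$

**Proof:** By adding unused labels we may assume that $q$ is a power of two. Fewer than $|C|$ objects suffice to distinguish all concepts. Discarding the others increases neither the star number nor, for the given $s$, the value of $\rho$. So we may assume $\rho\le|C|$.

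Put $P=q^{32}$. If $r<4P$, query all $|X|\le\rho(s+\log|C|)$ objects at once. This meets the bound, because both exponents are at least 1 when $K\ge4P$.

Otherwise let $h$ be the largest power of two with $h\le\min\{r/(4P),\log\rho\}$. Let $\lambda'$ and $m'$ be the least powers of two with $\lambda'\ge16\log q$ and $m'\ge(\log\rho)/h$. Set

$$T=Ph,\qquad m=\max\{\lambda',m'\},\qquad\lambda=\max\{\lambda',2^{1-h}m'\}.$$

Then $2T+1\le r$ and $1+\log(m/\lambda)\le h$, so Lemma 4 applies. The last two terms of its bound satisfy

$$T\le P\log|C|,\qquad |X|2^{-mT/(512q)}\le|X|/\rho\le s+\log|C|.$$

It remains to bound $4^m$ and $2^{6\lambda}$. If $h>\frac12\log\rho$, then $m=\lambda=\lambda'<32\log q$, and both are $q^{O(1)}$. Otherwise $h>r/(8P)$. Since $m'<2(\log\rho)/h$, we get

$$4^m\le q^{64}\rho^{32P/r},\qquad2^{6\lambda}\le q^{192}\rho^{24\cdot2^{-r/(8P)}}.$$

In both cases the bound follows for a sufficiently large absolute $\kappa$. $\square$

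**Corollary** *With the notation of Theorem 1:*

- *(a) If $r\ge K\log(K\log\rho)$, then $Q_r(C)\le K(2s+\rho^{K/r}\log|C|)$.*
- *(b) If $r\ge K\log(K\rho)$, then $Q_r(C)\le2K(s+\log|C|)$.*
- *(c) Every binary class of Vapnik-Chervonenkis dimension $d$ can be learned with $O\big(s+d(1+\log\frac{|X|}d)\big)$ queries in $O\big(1+\log\frac{|X|}d\big)$ sessions.*

**Proof:** Parts (a) and (b) follow by substitution. For (c), combine (b) with $d\le\log|C|\le d\log(e|X|/d)$, where the second inequality is Sauer's lemma. $\square$

Part (c) gives the bound intended in [9], up to a constant factor, whenever $s=O(d(1+\log(|X|/d)))$. By the second Example this includes the situation for which the proof in [9] was designed. No monotonicity and no chains are required.

### 2.3 Lower bounds

**Theorem 2**

- *(a) Let $d\ge1$, $z\ge2$ and $0\le t<(z+1)^d$. There is a binary class on $dz+t$ objects, with $t\le s\le2d+t+1$ and $|C|=(t+1)(z+1)^d$, such that for every $r$,*
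$$Q_r(C)=\Omega\big(s+\rho^{1/(2r)}\log|C|\big).$$
- *(b) For all $q,w\ge2$ there is a class with $q$ labels, $s\le w$ and $|C|=w^{q-1}$ that requires $(q-1)(w-1)$ queries, however many sessions are allowed.*

**Proof:** (a) Take $d$ chains of $z$ objects each, and $t$ further objects. A concept consists of an initial segment of each chain and at most one of the further objects. The bounds on $s$ follow from section 2.1. Moreover $\rho\le z$ and $\log|C|\le2d\log(z+1)$.

We use the standard adversary for searching in rounds, as in [3]. It declares all further objects negative, so each of them must be queried. A session with $b_i$ queries on a chain splits the remaining initial segments into at most $b_i+1$ groups, and the adversary keeps a largest one. Hence $\prod_{i\le r}(b_i+1)\ge z+1$ for each chain. By the inequality of the means and $e^u-1\ge ue^{u/2}$ for $u\ge0$,

$$Q_r(C)\ge t+dr\big((z+1)^{1/r}-1\big)\ge t+d\,(z+1)^{1/(2r)}\ln(z+1).$$

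(b) Let both the objects and the concepts be the words of length $q-1$ over $w$ letters. Let $c(x)$ be the length of the longest common prefix of $c$ and $x$.

Remove one literal from a star, so that some concept satisfies the rest. Among the remaining literals, one with a larger label entails every one with a smaller label. So they all have the same label $j$. If $j=q-1$, there is only one of them. Otherwise two of them are equivalent when their objects have the same letter in position $j+1$, and only $w-1$ letters can occur there. Thus $s\le w$.

The adversary fixes the target letter by letter and always gives the smallest possible answer. A query excludes at most one letter at the first undetermined position and reveals nothing about later positions. Each of the $q-1$ positions therefore costs $w-1$ queries. $\square$

By (a), the trade-off in part (a) of the Corollary is optimal in the worst case, up to its constants. Taking $t=0$ shows that $O(s+\log|C|)$ queries can require $\Omega(\log\rho)$ sessions. Letting $w$ grow in (b) shows that $K$ must be at least linear in $q$.

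## 3 Application

A rule that assigns each of $k$ categories by intervals of $D$ numerical attributes is a partition into boxes. Let $X\subset\mathbb R^D$ have $n\ge2$ points. Let $C$ consist of the labelings of $X$ induced by $k$ pairwise disjoint axis-parallel boxes covering $X$, one box per label. The leaves of a decision tree are a special case.

For disjoint boxes, Black, Mazumdar, Saha and So [3] prove the expected bounds $O(kD\log(1+n/(kD)))$ and $O(k^3D\log n/\log(kD))$. For decision trees they prove $2^{O(k)}(D+\log n)$. They ask for better bounds for disjoint boxes when $k$ is small, and for the true dependence on $k$ for trees.

**Theorem 3** *A partition into $k$ disjoint boxes can be learned deterministically with $k^{O(1)}(D+\log n)$ queries in $k^{O(1)}\log n$ sessions.*

**Proof:** Consider the objects that occur in a star with label $y$. The witness for one of them puts all the others into box $y$ and leaves this one outside. So it is the unique smallest or the unique largest of them in some coordinate. Hence $s\le2kD$.

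Any two disjoint boxes are separated by an axis-parallel halfspace, and such halfspaces cut $X$ in at most $2D(n+1)$ ways. These cuts determine the labeling, since a point has the unique label on whose side it lies in every comparison. Hence $\log|C|\le k^2\log(2D(n+1))$. Now apply part (b) of the Corollary with $q=k$. $\square$

For decision trees this replaces the exponential dependence on $k$ by a polynomial one. For any fixed number of disjoint boxes it replaces $D\log n/\log D$ by $D+\log n$.

## 4 Conclusion

Independent monotonicity does not guarantee a small number of membership queries. For every binary class, however, the intended bound holds up to a constant factor once the star number is added, and logarithmically many sessions suffice to attain it. With fewer sessions, down to doubly logarithmically many, only the term $\log|C|$ becomes more expensive. The same holds for $q$ labels at a cost polynomial in $q$.

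We have not determined whether the factor $\rho^{K2^{-r/K}}$ is needed for very small $r$, nor the best power of $q$. It also remains open whether the queries can be computed in polynomial time.
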